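# Omnibus sensitivity analysis of externally controlled trials with arbitrarily many randomly directed confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

An externally controlled trial can be biased by differences between its two data sources and by intercurrent events within each. Sensitivity analyses often calibrate these biases against one strong covariate, although the unmeasured confounders may be numerous. This paper studies confounders whose directions are independent fair signs, leaving their number, mutual dependence and effects on the outcome arbitrary. Call a confounder $N$-balanced if, given the variables preceding it, none of its functions is more imbalanced than is expected by chance in a randomized trial of $N$ patients. We prove that if every confounder is $N$-balanced, the two confounded populations are exactly conditional expectations of the arms of one such trial. The condition is necessary for this to hold in all systems built from a given class of confounders, and $N$ does not decrease as confounders are added. For bounded outcomes, we bound the combined bias from non-exchangeability and intercurrent events, and find the minimax mean absolute error as $N\to\infty$. For finite-variance outcomes and confounders with likelihood ratios near one, we obtain a bound that uses only the variances of observed outcomes. These guarantees average over the directions, and we quantify the cost of departures from fair signs.

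## 1 Introduction

### 1.1 Why the number of confounders matters

When randomization is infeasible, a single treated arm may be compared with patients from a registry or an earlier study. The resulting *externally controlled trial* (ECT) rests on assumptions that its data cannot check. The sources may differ in prognosis, supportive care, calendar time and outcome measurement. Within each source, patients who experience an intercurrent event, such as discontinuation, may differ from those who do not.

Gao, Zhang and Yang (2025) examine these violations jointly, with one exponential tilt for non-exchangeability and one for the intercurrent events in each source. They calibrate each tilt by supposing that the unmeasured confounder is no stronger than the most important covariate. They also name the choice of these parameters as a direction for further work.

That calibration raises a basic question. An investigator may believe that no omitted variable is stronger than baseline severity, and still expect hundreds of variables to have been omitted. What does a bound on each confounder imply about all of them together?

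### 1.2 Strength and direction of confounding

In the worst case it implies nothing useful. Take $K$ independent binary traits, each with prevalence $11/21$ in the trial and $10/21$ externally, and let a patient respond if most of the traits are present. As $K$ grows, the bias in the response rate tends to one.

This example needs the traits to push in a common direction. We study the case in which direction is unknown. Each variable is generated by a mechanism that has two versions, and a fair coin decides which version operates in which population. Patients are not randomized, so the bias persists at every sample size, and the two populations may be almost perfectly distinguishable.

### 1.3 Comparison with a randomized trial and omnibus bounds

Our main result, Theorem 1, is that such confounding is a conditional expectation of the chance imbalance in a randomized trial. The size $N$ of that trial is determined by the strongest single mechanism. The representation is exact, holds for all outcomes at once, and allows each mechanism to depend arbitrarily on earlier variables. We give a necessary and sufficient condition on a class of mechanisms for it to hold.

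The theorem expresses confounding in numbers of patients. If the two versions of each mechanism have likelihood ratios between $1/1.1$ and $1.1$, then $N=280$, however many mechanisms there are. With $1.5$ in place of $1.1$, $N=14$.

We apply it to the three biases of an ECT together. Theorem 2 gives bounds for bounded outcomes and shows that their mean absolute error is asymptotically unimprovable. Theorem 3 bounds the $R^2$ between the outcome and the population label for any finite-variance outcome. Theorem 4 treats weak confounders with bounded likelihood ratios, and bounds the combined bias using observed variances alone.

Section 2 reviews earlier work, and Section 3 decomposes the bias of the primary analysis. Section 4 presents the model and main results. Section 5 converts familiar measures of strength into $N$, Section 6 gives numerical values, and Section 7 discusses limitations. Proofs are in the Appendix.

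## 2 Related Works

Tilting models separate sensitivity parameters from the model for the observed data (Robins, Rotnitzky and Scharfstein, 2000; Franks, D'Amour and Feller, 2020). Calibration against covariates is developed by Imbens (2003) and Cinelli and Hazlett (2020). In these methods, and in the likelihood ratio bounds of Tan (2006), the parameter describes all omitted variables taken together. Several violations can be combined through worst-case analyses (Smith, Mathur and VanderWeele, 2021; Leavitt, Bowers and Miratrix, 2026; Duarte, 2026), or through priors on a specified list of bias parameters (Greenland, 2005).

The analogy between bias and sampling error has several precedents. Neuenschwander et al. (2010) convert an assumed between-trial variance into a number of patients, and Meng (2018) does so for a given correlation between selection and outcome. Senn (2013) explains why innumerable covariates do not invalidate a randomized trial. The closest statistical work is that of Janzing (2019) and Jeong and Rothenhäusler (2022). The former matches confounding with overfitting in a linear model with a symmetric prior, where the number of confounders acts as the sample size. The latter show that an isotropic random perturbation of the whole distribution inflates all variances by a common factor. We impose neither linearity nor isotropy, and our conditions concern one mechanism at a time.

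Our proofs draw on two parts of probability theory. Moment bounds that do not depend on dimension are classical for product experiments (Bonami, 1970; Witsenhausen, 1975; Borell, 1982) and have adaptive versions (Beigi and Gohari, 2015). For bounded likelihood ratios, they already bound the mean squared bias by a multiple of an unobserved pooled variance. We use them in Theorem 4.

Separately, Gutmann et al. (1991), Arieli et al. (2021) and He, Sandomirskiy and Tamuz (2021) study independent signals that are each informative about a binary state. The duality step in our Lemma 1 is a form of their feasibility criterion. We combine it with the characteristic function device of Haagerup (1981) to reduce a condition on $N$ different mechanisms to a condition on each one separately. To our knowledge, this reduction and the resulting representation are new.

## 3 Externally controlled trials with intercurrent events: bias of the primary analysis

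We use the setting of Gao, Zhang and Yang (2025). Let $X$ be baseline covariates, with $S=1$ for treated trial participants and $S=0$ for untreated external controls. Let $Y(a)$ be the outcome under treatment $a$, whether or not an intercurrent event occurs. Let $R=1$ indicate that no such event occurs, in which case $Y=Y(S)$ is observed. The estimand is
$$\tau=E\{Y(1)-Y(0)\mid S=1\}.$$

Write $\nu$ for the law of $X$ given $S=1$, and set
$$\pi_{R_s}(x)=P(R=1\mid X=x,S=s),\qquad \mu_s(x)=E(Y\mid X=x,S=s,R=1).$$
We assume positivity, so that these functions are identified $\nu$-almost everywhere. The primary analysis estimates $\tau^{[0]}=\int(\mu_1-\mu_0)\,d\nu$. It substitutes the second population for the first in each row of Table 1.

**Table 1.** The three comparisons. The constant $w_c$ is chosen so that $\nu_c$ is a probability measure, with $\nu_c=\nu$ if $w_c=0$.

| $c$ | Outcome | First population | Second population | $w_c\,d\nu_c$ |
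|---|---|---|---|---|
| $S$ | $Y(0)$ | $S=1$ | $S=0$ | $d\nu$ |
| $R_0$ | $Y(0)$ | $S=0,\ R=0$ | $S=0,\ R=1$ | $(1-\pi_{R_0})\,d\nu$ |
| $R_1$ | $Y(1)$ | $S=1,\ R=0$ | $S=1,\ R=1$ | $(1-\pi_{R_1})\,d\nu$ |

Let $\Delta_c(x)$ be the outcome mean in the first population minus that in the second, given $X=x$. Put $B_c=\int\Delta_c\,d\nu_c$. Since $E\{Y(s)\mid X,S=s\}=\mu_s+(1-\pi_{R_s})\Delta_{R_s}$,
$$\tau-\tau^{[0]}=w_{R_1}B_{R_1}-w_{R_0}B_{R_0}-w_SB_S,\qquad w_S=1.\tag{1}$$

## 4 Sensitivity analysis under randomly directed confounding

### 4.1 Assumptions

Write $pg=\int g\,dp$. For two laws $p,q$, put $\bar p=(p+q)/2$ and define $h$ by
$$dp=(1+h)\,d\bar p,\qquad dq=(1-h)\,d\bar p.$$
Throughout, $N=2n$ is a positive even integer.

**Definition 1.** The pair $(p,q)$ is *$N$-balanced* if, for every $\bar p$-integrable function $g$,
$$|pg-qg|\le E\left|\frac1n\sum_{i\le n}g(W_i)-\frac1n\sum_{i>n}g(W_i)\right|,\tag{2}$$
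where $W_1,\dots,W_N$ are independent with law $\bar p$.

The right side is the expected chance imbalance when $N$ patients from the pooled population are randomized to equal arms. Section 5 gives simple criteria for (2).

A *system* consists of variables $U_1,\dots,U_K$ in standard Borel spaces and, for each $k$, two Markov kernels
$$p_k^{+}(\cdot\mid x,u_1,\dots,u_{k-1}),\qquad p_k^{-}(\cdot\mid x,u_1,\dots,u_{k-1}).$$
These are the two versions of mechanism $k$. The *pairs of the system* are the pairs of laws obtained by fixing $k$ and a history $(x,u_1,\dots,u_{k-1})$.

For $\epsilon\in\{-1,1\}^K$, let $P_x^\epsilon$ be the law of $(U_1,\dots,U_K)$ generated by $p_1^{\epsilon_1},\dots,p_K^{\epsilon_K}$. The pooled law $\bar P_x=2^{-K}\sum_\epsilon P_x^\epsilon$ is generated by the kernels $\bar p_k=(p_k^++p_k^-)/2$.

We now regard the full-data law as random and call a realization a *scenario*. The law $\nu$ and the functions $\pi_{R_s}$ are held fixed. Probability and expectation over scenarios are written $\mathbf P$ and $\mathbf E$.

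**Model 1 (Randomly directed confounding).** For each comparison $c$ there are a random element $\xi$ and independent fair signs $\epsilon_1,\dots,\epsilon_K$, independent of $\xi$, such that:

1. $\xi$ determines a system whose last variable $U_K$ is the outcome, with $\int\bar P_xU_K^2\,d\nu<\infty$;
2. given $X=x$, the first and second populations have laws $P_x^{\epsilon}$ and $P_x^{-\epsilon}$;
3. every pair of the system is $N_c$-balanced.

The objects $K,\xi,\epsilon$ may differ between comparisons, and their dependence across comparisons is unrestricted.

The sensitivity parameters are $N_S,N_{R_0},N_{R_1}$. The analyst does not specify $K$, the variables or their effects. A difference in outcome measurement can be one of the mechanisms. Variables known to shift together can be merged into one vector-valued $U_k$.

**Remark 1 (Exchangeable mechanisms).** Fair signs as in Model 1 exist whenever the pairs of versions are independent across mechanisms and exchangeable between the two populations. One takes $\xi$ to be the list of pairs after independent random swaps.

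For example, suppose that each combination of treatment, source and intercurrent event status draws its version of each mechanism independently from a common distribution. Suppose also that intercurrent events under control have the same propensity in both sources. Then all three comparisons have fair signs. For $c=S$, take the intercurrent event indicator as the first variable.

### 4.2 Representation by a randomized trial

**Theorem 1 (Representation).** For any class $\mathcal C$ of pairs of laws, the following are equivalent.

(a) Every pair in $\mathcal C$ is $N$-balanced.

(b) For every $K$, every system whose pairs belong to $\mathcal C$, and every $x$, one can construct independent fair signs $\epsilon_1,\dots,\epsilon_K$ jointly with $W_1,\dots,W_N$ so that
$$W_1,\dots,W_N\ \text{are independent with law }\bar P_x,\qquad
W_i\mid\epsilon\sim\begin{cases}P_x^{\epsilon},&i\le n,\\ P_x^{-\epsilon},&i>n.\end{cases}$$

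(c) For every such system and $x$, every integrable vector-valued $g$, and every convex $\Psi$,
$$E\,\Psi(P_x^\epsilon g-P_x^{-\epsilon}g)\le E\,\Psi\left\{\frac1n\sum_{i\le n}g(W_i)-\frac1n\sum_{i>n}g(W_i)\right\},\tag{3}$$
where $\epsilon$ is uniform and the $W_i$ are independent with law $\bar P_x$.

In part (b), the $W_i$ form a randomized trial with no treatment effect. Given the directions, the expected empirical distributions of its arms are exactly the two confounded populations. Part (c) then says that the bias is no worse than this trial's chance imbalance under any convex loss. For example, within a covariate stratum, the expected largest gap between the two populations' survival curves is at most the expected two-sample Kolmogorov–Smirnov statistic.

The construction lets the chance imbalance in each variable choose that variable's direction. For independent symmetric binary variables at the largest permitted strength, a majority vote suffices. In general the $N$ patients have different histories, so a single sign must be matched to $N$ different pairs of laws while the patients remain independent. The central step is that this is always possible when each pair is $N$-balanced by itself.

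### 4.3 Omnibus bounds

Let $\bar Z_N$ be the mean of $N$ independent fair signs, and put
$$\omega_N=E|\bar Z_N|=2^{-N}\binom{N}{N/2}\sim\left(\frac{2}{\pi N}\right)^{1/2}.$$
The variable $\bar Z_N$ has the law of the difference in response rates in an $N$-patient randomized trial with response probability $1/2$ in both arms.

**Theorem 2 (Bounded outcomes).**

(a) Under Model 1 with outcomes in $[0,1]$, $\mathbf E\Psi(B_c)\le E\Psi(\bar Z_{N_c})$ for every convex $\Psi$. Moreover, for $t>0$,
$$\mathbf E|\tau-\tau^{[0]}|\le\sum_cw_c\omega_{N_c},\qquad
\mathbf P\left(|\tau-\tau^{[0]}|>t\sum_c\frac{w_c}{\sqrt{N_c}}\right)\le2e^{-t^2/2}.\tag{4}$$

(b) Fix $w_{R_0},w_{R_1}\in[0,1)$ and let $\min_cN_c\to\infty$. There are instances of Model 1 with binary outcomes in which every estimator $T$, even one given the exact observed-data law, satisfies
$$\mathbf E|T-\tau|\ge\{1-o(1)\}\sum_cw_c\omega_{N_c}.$$

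Thus the first bound in (4) is asymptotically the minimax risk, including its constant. Without intercurrent events it equals the mean absolute error of the $N_S$-patient trial described above.

The second bound also gives confidence intervals. Suppose an interval covers $\tau^{[0]}$ with probability at least $1-\beta$ in each scenario. Widen it on each side by $\{2\log(2/\alpha)\}^{1/2}\sum_cw_cN_c^{-1/2}$. It then covers $\tau$ with probability at least $1-\alpha-\beta$ over scenarios and samples.

For general outcomes, let $V_c(x)$ be the outcome variance in an equal mixture of the two populations given $X=x$. With $0/0=0$, define
$$r_c^2=\int\frac{\Delta_c(x)^2}{4V_c(x)}\,d\nu_c(x),\qquad r_c\ge0.$$
This is the average squared correlation between the outcome and the population label in that mixture. Write $N^*=N-\sum_{j=1}^N1/j$.

**Theorem 3 (Explained variation).**

(a) Under Model 1, for $t>0$,
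$$\mathbf E\,r_c^2\le\frac1{N_c-1},\qquad \mathbf P(r_c\ge t)\le2\exp(-N_c^*t^2/2).$$

(b) Relax Model 1 by allowing any conditional law of $\epsilon$ given $\xi$ whose expected Kullback–Leibler divergence from the uniform law is at most $\kappa$. Then
$$\mathbf E\,r_c^2\le\frac{(1+\sqrt{2\kappa})^2}{N_c^*}.$$

If $m$ directions are fixed adversarially and the others remain fair, then $\kappa=m\log2$. The bound therefore grows with the number of systematic confounders, and still does not depend on $K$.

This growth is unavoidable. Take $m$ independent $\pm1$ variables with mean $\omega_N$ in one population and $-\omega_N$ in the other, and let the outcome be their sum. These pairs are $N$-balanced by Theorem 5(a), and
$$r^2=\frac{m\omega_N^2}{1+(m-1)\omega_N^2}\asymp\min(1,m/N).$$

The variance $V_c$ involves unobserved outcomes. For $c=S$, neither population is fully observed, because some external controls have intercurrent events. Our last bound uses only the identified quantities
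$$\sigma_S^2=\int\operatorname{var}(Y\mid X=x,S=0,R=1)\,d\nu,\qquad
\sigma_{R_s}^2=\int\operatorname{var}(Y\mid X=x,S=s,R=1)\,d\nu_{R_s}.$$

**Theorem 4 (Bound from observed variances).** Assume parts 1 and 2 of Model 1. Suppose that every pair in comparison $c$ satisfies $\Gamma_c^{-1}\le dp/dq\le\Gamma_c$. There is an absolute constant $C$ such that, for all $t>0$,
$$\mathbf P\left(|\tau-\tau^{[0]}|>t\sum_cw_c\sigma_c\log\Gamma_c\right)\le6e^{-t^2/2}+C\left(\max_c\log\Gamma_c\right)^{2/3}.\tag{5}$$

The bound is uniform in $K$ and in the outcome distribution. It requires no higher moments and no assumed bound on the ratio of unobserved to observed variances. We do not compute $C$, so (5) is a guarantee for the regime in which each confounder is weak.

The exponent $t^2/2$ is sharp. Suppose there are no intercurrent events and the outcome is the standardized sum of $K$ independent $\pm1$ confounders, each at the permitted strength. Then the probability in (5) tends to $2\Phi(-t)$ as $K\to\infty$ and $\Gamma_S\to1$. Here and below, $\Phi$ and $\phi$ are the standard normal distribution function and density.

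## 5 Calibrating the equivalent sample size

To use Theorems 1–3, one translates a judgment about the strongest single confounder into $N$. The next result covers four common scales. Each is to be applied conditionally on the preceding variables.

**Theorem 5 (Conversion to a sample size).**

(a) *Likelihood ratios.* All pairs with $\Gamma^{-1}\le dp/dq\le\Gamma$ are $N$-balanced if and only if
$$(\Gamma-1)/(\Gamma+1)\le\omega_N.$$

(b) *Probit selection.* Let $U$ be standard normal and $P(S=1\mid U)=\Phi(\beta U)$, with implicit $R^2$ equal to $\rho^2=\beta^2/(1+\beta^2)$. The laws of $U$ given $S=1$ and $S=0$ are $N$-balanced if and only if $N\rho^2\le1$.

(c) *Nonparametric $R^2$.* Let $\eta=\bar ph^2$, the fraction of the label's variance explained by the confounder in an equal mixture. An $N$-balanced pair has $N\eta\le1$. Conversely, if $1/5\le dp/dq\le5$ and $(N-1)\eta\le4/27$, the pair is $N$-balanced.

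(d) *Exponential tilting.* Let $q$ be normal with variance $\sigma^2$, and let $dp/dq\propto e^{\gamma u}$. As $\gamma\sigma\to0$, the largest $N$ for which the pair is $N$-balanced is
$$\{1+o(1)\}\,\frac{8}{\pi\gamma^2\sigma^2}.$$

**Remark 2 (The strongest covariate).** Gao, Zhang and Yang (2025) set the strength of the outcome's association with selection to $\rho^2/(1-\rho^2)$, where $\rho^2$ is the largest partial implicit $R^2$ of a covariate. Consider any number of randomly directed probit confounders, each with implicit $R^2$ at most $\rho^2=1/N$. Theorems 3 and 5(b) give
$$\mathbf E\,r^2\le\rho^2/(1-\rho^2).$$
Their rule uses a latent logistic scale, so this is an analogue of it and not a derivation. It shows how a single benchmark can control many confounders. It also suggests reading the calibrated value as a bound on a mean square, which needs a multiplier to give high coverage.

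## 6 Numerical illustration

Table 2 evaluates Theorem 5(a).

**Table 2.** Largest $N$ guaranteed by a likelihood ratio bound $\Gamma$ on each mechanism.

| $\Gamma$ | 1.05 | 1.1 | 1.2 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| $N$ | 1068 | 280 | 76 | 50 | 14 | 4 |

The traits in Section 1.2 have $\Gamma=1.1$. With fair directions, (4) bounds the mean absolute bias in the response rate by $0.048$, for every $K$ and every response rule. The absolute bias is at most $0.163$ with probability at least $0.95$. If each source also has a 20% rate of intercurrent events with the same $\Gamma$, these bounds become $0.067$ and $0.228$.

For their 196-patient antidepressant example, Gao, Zhang and Yang (2025) report calibrated strengths of about $0.02$, $0.04$ and $0.11$ for $S$, $R_0$ and $R_1$. Reading these as values of $\rho^2/(1-\rho^2)$ on the probit scale gives $N_S=50$, $N_{R_0}=26$ and $N_{R_1}=10$. This indicates magnitude only, since the scales differ and their data came from a randomized study.

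## 7 Discussion

When the directions of confounding are independent and fair, the strongest mechanism determines the size of a randomized trial whose chance imbalance dominates the total bias. The number of mechanisms does not enter. An omnibus analysis can then be specified through judgments about individual confounders and reported in numbers of patients.

The assumption on directions is substantive. Eligibility criteria may make trial participants healthier in many respects at once. Such differences must be merged into one stronger mechanism, charged to $\kappa$ in Theorem 3, or handled by a worst-case analysis. Model 1 is also conditional on $X$, and a symmetry that holds before adjustment need not survive conditioning on consequences of the hidden variables. Finally, the observed data do not identify $N_c$.

Two questions remain open. One is whether (5) holds with a useful explicit remainder at moderate $\Gamma$. The other is whether Theorem 1 has an exact counterpart for several external sources. Our proof uses the two-arm structure to turn a power of the modulus of a characteristic function into another characteristic function.

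## Appendix: Proofs

Throughout, $s_i=1$ for $i\le n$ and $s_i=-1$ for $i>n$.

### A.1 Proof of Theorem 1

**Lemma 1.** Let $(p_i,q_i)$, $i=1,\dots,N$, be $N$-balanced pairs. One can construct independent $W_i\sim\bar p_i$ jointly with a fair sign $\epsilon$ so that $W_i$ has law $p_i$ given $\epsilon=1$ and law $q_i$ given $\epsilon=-1$.

*Proof.* Take independent $W_i\sim\bar p_i$ and bounded functions $g_i$. Let $\chi_i$ be the characteristic function of $g_i(W_i)$. By the arithmetic–geometric mean inequality,
$$\operatorname{Re}\prod_i\chi_i\le\prod_i|\chi_i|\le\frac1N\sum_i|\chi_i|^N.$$
The identity $|a|=(2/\pi)\int_0^\infty(1-\cos at)\,t^{-2}\,dt$ therefore gives
$$E\left|\sum_ig_i(W_i)\right|\ge\frac1N\sum_i\frac2\pi\int_0^\infty\frac{1-|\chi_i(t)|^N}{t^2}\,dt.$$

Since $N=2n$, the function $|\chi_i|^N$ is the characteristic function of a sum of $n$ independent copies of $g_i(W_i)$ minus $n$ further copies. The $i$th summand is the mean absolute value of this difference. By (2), it is at least $n|p_ig_i-q_ig_i|=N|\bar p_i(g_ih_i)|$. Hence
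$$E\left|\sum_ig_i(W_i)\right|\ge\left|\sum_i\bar p_i(g_ih_i)\right|.$$

The linear map $\sum_ig_i(W_i)\mapsto\sum_i\bar p_i(g_ih_i)$ is thus well defined on a subspace of $L^1$ and has norm at most one. By the Hahn–Banach theorem and the duality of $L^1$ with $L^\infty$, there is a function $\psi(W_1,\dots,W_N)$ with $|\psi|\le1$ and $E(\psi\mid W_i)=h_i(W_i)$ for every $i$.

Given the $W_i$, let $\epsilon=1$ with probability $(1+\psi)/2$. Then
$$P(\epsilon=\pm1,\ W_i\in A)=\frac12\int_A(1\pm h_i)\,d\bar p_i,$$
as required. ∎

*(a) implies (b).* Embed each variable's space in $[0,1]$ by a Borel isomorphism, and fix $x$. We construct $W_i=(U_{i1},\dots,U_{iK})$ one coordinate at a time.

At step $k$, write $H_i=(x,U_{i1},\dots,U_{i,k-1})$. Balance is symmetric in the two laws, so Lemma 1 applies to the pairs
$$\{p_k^{s_i}(\cdot\mid H_i),\ p_k^{-s_i}(\cdot\mid H_i)\},\qquad i=1,\dots,N.$$
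Given everything constructed so far, draw $(\epsilon_k,U_{1k},\dots,U_{Nk})$ from the resulting law.

This law can be chosen measurably in the histories. Its requirements prescribe $N+1$ marginals, each a Borel function of the histories. They therefore define a Borel set whose sections are nonempty compact sets of probability measures on $\{-1,1\}\times[0,1]^N$. A Borel set with nonempty compact sections has a Borel selector (Kechris, 1995, Theorem 18.18).

Given the entire past, the $U_{ik}$ are independent with laws $\bar p_k(\cdot\mid H_i)$. By induction, $W_1,\dots,W_N$ are independent with law $\bar P_x$.

For fixed $i$, the pair $(\epsilon_k,U_{ik})$ given the entire past has law $\tfrac12p_k^{s_i\epsilon_k}(du\mid H_i)$. This depends on the past only through $H_i$. Multiplying over $k$ shows that $(\epsilon,W_i)$ has law $2^{-K}P_x^{s_i\epsilon}(dw)$, which proves (b).

*(b) implies (c).* The conditional expectation of $n^{-1}\sum_is_ig(W_i)$ given $\epsilon$ is $P_x^\epsilon g-P_x^{-\epsilon}g$. Apply Jensen's inequality.

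*(c) implies (a).* Take $K=1$ and $\Psi(y)=|y|$. ∎

### A.2 Proof of Theorem 2

*Part (a).* Let $Y,Y'$ be independent with a common distribution function $F$ on $[0,1]$. The difference $D=Y-Y'$ is symmetric, $|D|\le1$, and $E|D|=2\int F(1-F)\le1/2$.

Let $\Psi_e$ be the even part of a convex function $\Psi$. It is convex and minimized at zero, so
$$E\Psi(D)\le\Psi_e(0)+E|D|\{\Psi_e(1)-\Psi_e(0)\}\le\tfrac12\{\Psi_e(0)+\Psi_e(1)\}=E\Psi(\bar Z_2).$$

Condition on $\xi$ and take $g=U_K$ in (3). Replace the $n$ independent differences on its right side, one at a time, by copies of $\bar Z_2$. This gives $\mathbf E\Psi\{\Delta_c(x)\}\le E\Psi(\bar Z_{N_c})$. Jensen's inequality over $\nu_c$ gives the same bound for $B_c$.

The first inequality in (4) now follows from (1). For the second, note that $\mathbf E\exp(\lambda N_c^{1/2}B_c)\le e^{\lambda^2/2}$ for all real $\lambda$. By (1), the ratio $(\tau-\tau^{[0]})/\sum_cw_cN_c^{-1/2}$ is a convex combination of the variables $\pm N_c^{1/2}B_c$. It obeys the same moment generating function bound, and Chernoff's inequality applies.

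*Part (b).* Put
$$z=\max_c\omega_{N_c},\qquad L=z^{1/2},\qquad d_c=(1-4L)\omega_{N_c},$$
and let $I_j=[1/2-L+jz,\ 1/2+L-jz]$. Take $z$ small. We use no covariates and $K=1$, so each population is described by a Bernoulli mean.

Let $C_0,C_1$ be uniform on $I_0$ and let $\epsilon$ be a fair sign, all independent. Assign the means as follows:

- External controls have mean $A_0=C_0-\epsilon d_{R_0}/2$ when $R=1$, and $A_0+\epsilon d_{R_0}$ when $R=0$. Their overall mean is $A=A_0+\epsilon w_{R_0}d_{R_0}$.
- Treated participants have mean $A_1=C_1+\epsilon d_{R_1}/2$ when $R=1$, and $A_1-\epsilon d_{R_1}$ when $R=0$.
- Put $C_S=A+\epsilon d_S/2$. Trial participants have control mean $A+\epsilon d_S$ if $C_S\in I_1$, and control mean $A$ otherwise.

All means lie within $2L$ of $1/2$. Thus $|h|\le d_c/(1-4L)=\omega_{N_c}$ in comparison $c$, and its pair is $N_c$-balanced by Theorem 5(a).

The comparisons $R_0$ and $R_1$ have fair signs given $C_0$ and $C_1$, respectively. For $S$, we have $C_S=C_0+\epsilon v$ for a constant $v$ with $|v|\le z$. Hence $(C_S,\epsilon)$ has constant density on $I_1\times\{-1,1\}$, and $\epsilon$ is fair given $C_S$ there. When $C_S\notin I_1$, the two versions coincide and we may use a new independent sign. So Model 1 holds.

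The observed-data law is a function of $(A_0,A_1)$. Both lie in $I_3$ with probability $(1-3L)^2$. On that event, $\epsilon$ is fair given $(A_0,A_1)$, we have $C_S\in I_1$, and
$$\tau=A_1-A_0-\epsilon\sum_cw_cd_c.$$
By the triangle inequality, every estimator has conditional mean absolute error at least $\sum_cw_cd_c$. Therefore
$$\mathbf E|T-\tau|\ge(1-3L)^2(1-4L)\sum_cw_c\omega_{N_c}.\qquad∎$$

### A.3 Proof of Theorem 3

*Part (a).* Drop the subscript $c$, fix $\xi$ and $x$, and use Theorem 1(b). Let $Y_i$ be the outcome in $W_i$, and set
$$\widehat\Delta=\frac1n\sum_is_iY_i,\qquad \widehat V=\frac1N\sum_i(Y_i-\bar Y)^2,\qquad \widehat r=\frac{\widehat\Delta}{2\widehat V^{1/2}}.$$
Then $E(\widehat\Delta\mid\epsilon)=\Delta(x)$. Replacing $\bar Y$ by the outcome mean under $(P_x^\epsilon+P_x^{-\epsilon})/2$ can only increase $\widehat V$, so $E(\widehat V\mid\epsilon)\le V(x)$. The conditional Cauchy–Schwarz inequality gives
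$$\frac{\Delta(x)^2}{4V(x)}\le E(\widehat r^{\,2}\mid\epsilon).\tag{6}$$

We can write $\widehat r=N^{-1/2}\sum_is_ia_i$, where $a$ is the centered outcome vector scaled to unit length, or zero if $\widehat V=0$. The $Y_i$ are independent and identically distributed. The law of $\widehat r$ is therefore unchanged if $s$ is independently and uniformly permuted. Under that permutation $E(s_is_j)=-1/(N-1)$ for $i\ne j$, so $E\widehat r^{\,2}\le1/(N-1)$. Integrating (6) proves the first claim.

Barber (2024, Theorem 4) shows that, for exchangeable $Z_1,\dots,Z_N\in[-1,1]$ with mean $\bar Z$ and a fixed vector $a$,
$$E\exp\left\{\lambda\sum_ia_i(Z_i-\bar Z)\right\}\le\exp\left\{\frac{\lambda^2\|a\|_2^2(N-1)}{2N^*}\right\}.$$
Applied to the permuted $s$, this yields $E\cosh(\lambda\widehat r)\le\exp\{\lambda^2/(2N^*)\}$. The function $y\mapsto\cosh(\lambda\sqrt y)$ is increasing and convex. By (6) and Jensen's inequality, including over $x$,
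$$E\{\cosh(\lambda r)\mid\xi\}\le\exp\{\lambda^2/(2N^*)\}.\tag{7}$$
Markov's inequality with $\lambda=N^*t$ gives the tail bound.

*Part (b).* Integrate (7) over a centered normal $\lambda$ with variance $\theta N^*$, where $0<\theta<1$. Under fair signs,
$$E\{\exp(\theta N^*r^2/2)\mid\xi\}\le(1-\theta)^{-1/2}.$$
Let $y=N^*\mathbf E r^2$ under the relaxed model. The entropy inequality $E_Qf\le\operatorname{KL}(Q\|P)+\log E_Pe^f$, applied given $\xi$ and then averaged, gives
$$\theta y\le2\kappa-\log(1-\theta).$$
If $y\le1$, the claim is immediate. Otherwise take $\theta=1-1/y$, which gives $2\kappa\ge y-1-\log y\ge(\sqrt y-1)^2$. ∎

### A.4 Proof of Theorem 4

#### Preliminaries

For a function $G$ on $\{-1,1\}^K$, let $T_\zeta G(\epsilon)=EG(Z_1,\dots,Z_K)$, where the $Z_k$ are independent signs with means $\zeta\epsilon_k$. The operator $T_\zeta$ multiplies Fourier–Walsh terms of degree $j$ by $\zeta^j$. With norms under the uniform law, the inequalities of Bonami (1970) and Borell (1982) are
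$$\|T_\zeta G\|_v\le\|G\|_u\quad\text{if }1<u\le v\text{ and }\zeta^2\le\frac{u-1}{v-1},\tag{8}$$
$$\|T_\zeta G\|_v\ge\|G\|_u\quad\text{if }G\ge0,\ v<0<u<1\text{ and }\zeta^2\le\frac{1-u}{1-v}.\tag{9}$$

Fix a comparison and condition on $\xi$. The likelihood ratio bound means that $|h_k|\le\zeta=(\Gamma-1)/(\Gamma+1)$. We use the reduction to binary signals of Kairouz, Oh and Viswanath (2017). Given $z\in\{-1,1\}^K$, generate $U_k$ from $(1+z_kh_k/\zeta)\bar p_k$, with $h_k/\zeta=0$ if $\zeta=0$. Let $\widetilde g(z)$ be the resulting mean of $g(U)$. Averaging over independent $z_k$ gives
$$P_x^\epsilon g=T_\zeta\widetilde g(\epsilon),$$
and uniform $z$ produces $\bar P_x$. By Jensen's inequality, $\|\widetilde g\|_u\le(\bar P_x|g|^u)^{1/u}$ for $u\ge1$. The reverse inequality holds for $g\ge0$ and $0<u<1$.

For a probability measure $\nu'\in\{\nu,\nu_{R_0},\nu_{R_1}\}$ and a family of laws $F=(F_x)$, define
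$$D_a(F)^2=\int(F_x|U_K-F_xU_K|^a)^{2/a}\,d\nu'(x).$$
All constants in the $O(\cdot)$ terms below are absolute.

**Lemma 2.** Let $\delta>0$ be smaller than a suitable absolute constant. Suppose that $\zeta^2\le\delta^3$ and $\alpha\in[2-3\delta,2-\delta]$. Put $M=D_\alpha(\bar P)$, and let
$$F_x=\pi(x)P_x^{-\epsilon}+\{1-\pi(x)\}P_x^\epsilon$$
for a fixed function $\pi$ with values in $[0,1]$. There is a sum $Z=\sum_ka_k\epsilon_k$ with $\sum_ka_k^2\le1$ such that, outside an event of probability $O(\delta)$,
$$\left|\int\Delta\,d\nu'\right|\le\frac{2\zeta}{\sqrt{\alpha-1}}(|Z|+\delta)M,\tag{10}$$
$$D_{\alpha+\delta}(P^{-\epsilon})\ge(1-2\delta)M,\qquad D_{\alpha-\delta}(F)\le(1+3\delta)M.\tag{11}$$

*Proof.* Let $f=U_K-\bar P_xU_K$ and $m(x)=(\bar P_x|f|^\alpha)^{1/\alpha}$, so that $M^2=\int m^2\,d\nu'$. Where $m(x)=0$, the function $f$ vanishes under every $P_x^\epsilon$. We may therefore discard such $x$ and assume $M>0$.

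*Step 1: means.* Put $\varrho=\sqrt{\alpha-1}$ and $G_x=T_\varrho\widetilde f$. This function has mean zero, and $\|G_x\|_2\le m(x)$ by (8). Since $P_x^\epsilon f=T_{\zeta/\varrho}G_x(\epsilon)$, we have $E(P_x^\epsilon f)^2\le(\zeta/\varrho)^2m(x)^2$. By Markov's inequality, outside an event of probability $O(\delta)$,
$$\|P^{\epsilon}f\|_{L^2(\nu')}\le\delta M,\qquad\|P^{-\epsilon}f\|_{L^2(\nu')}\le\delta M.\tag{12}$$

Let $G=M^{-1}\int G_x\,d\nu'$, so that $\|G\|_2\le1$. Terms of even degree cancel in the difference of the two means, leaving
$$\int\Delta\,d\nu'=2M\sum_{|A|\text{ odd}}(\zeta/\varrho)^{|A|}\widehat G(A)\prod_{k\in A}\epsilon_k=\frac{2\zeta M}{\varrho}(Z+Z').$$
Here $Z$ is the linear part of $G$, and $E(Z')^2\le(\zeta/\varrho)^4$. Thus $P(|Z'|>\delta)=O(\delta)$, which proves (10).

*Step 2: dispersions.* Put $a=\alpha-\delta$, $b=\alpha+\delta$ and $\ell=1/(8\delta^2)$. For small $\delta$,
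$$\ell\ge2,\qquad \zeta^2\le\frac{\delta}{2\ell+b}\le\frac{\delta}{2\ell-a}.$$
Apply (8) to $\widetilde{|f|^a}$ with $(u,v)=(\alpha/a,\,2\ell/a)$. Apply (9) to $\widetilde{|f|^b}$ with $(u,v)=(\alpha/b,\,-2\ell/b)$. We obtain
$$E(P_x^{\pm\epsilon}|f|^a)^{2\ell/a}\le m(x)^{2\ell},\qquad E(P_x^{-\epsilon}|f|^b)^{-2\ell/b}\le m(x)^{-2\ell}.$$
By convexity, the first inequality also holds for $F_x$. Define
$$J_1^2=M^{-2}\int(F_x|f|^a)^{2/a}\,d\nu',\qquad J_2^2=M^{-2}\int(P_x^{-\epsilon}|f|^b)^{2/b}\,d\nu'.$$
Jensen's inequality under the probability measure $m^2\,d\nu'/M^2$ gives $EJ_1^{2\ell}\le1$ and $EJ_2^{-2\ell}\le1$. Hence
$$P(J_1>1+\delta)+P(J_2<1-\delta)\le(1+\delta)^{-2\ell}+(1-\delta)^{2\ell}=O(\delta).$$
Finally, the triangle inequality gives
$$D_a(F)\le J_1M+\|Ff\|_{L^2(\nu')},\qquad D_b(P^{-\epsilon})\ge J_2M-\|P^{-\epsilon}f\|_{L^2(\nu')}.$$
Together with (12), these prove (11). ∎

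#### Combining the three comparisons

Let $\zeta_c=(\Gamma_c-1)/(\Gamma_c+1)$, so that $2\zeta_c\le\log\Gamma_c$. Put $\delta=(\max_c\zeta_c)^{2/3}$. If $\delta=0$ there is no bias. By enlarging $C$, we may otherwise assume that $\delta$ is small.

We apply Lemma 2 four times, each time conditionally on the relevant $\xi$. Its probability bounds then hold unconditionally, so they can be added whatever the dependence between comparisons.

First take $c=R_0$ and $c=R_1$, with $\nu'=\nu_c$ and $\alpha=2-\delta$. Here $D_2(P^{-\epsilon})=\sigma_c$, and (10)–(11) give
$$|B_c|\le\{1+O(\delta)\}(|Z_c|+\delta)\,\sigma_c\log\Gamma_c.\tag{13}$$

Next take $c=R_0$ with $\nu'=\nu$, $\alpha=2-\delta$ and $\pi=\pi_{R_0}$. Under $F$, the outcome has the conditional law of $Y(0)$ among all external controls. By (11),
$$D_{2-2\delta}(F)\le\{1+O(\delta)\}\sigma_S.$$

Last take $c=S$ with $\nu'=\nu$ and $\alpha=2-3\delta$. Its second population has that same outcome law. Thus (11) gives $M\le\{1+O(\delta)\}\sigma_S$, and (13) holds for $c=S$ as well.

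Each $Z_c$ satisfies $\mathbf P(|Z_c|>u)\le2e^{-u^2/2}$ by Hoeffding's inequality. By (1), the probability in (5) is at most
$$6\exp\left\{-\frac12\left(\frac{t}{1+C'\delta}-\delta\right)_+^2\right\}+O(\delta)$$
for an absolute constant $C'$. This is at most $6e^{-t^2/2}+O(\delta)$ uniformly in $t$, because $ue^{-u^2/2}$ and $u^2e^{-u^2/2}$ are bounded. ∎

### A.5 Proof of Theorem 5

We use two observations.

(i) Passing $p$ and $q$ through the same Markov kernel preserves $N$-balance. Apply (2) to the conditional mean of $g$, and then use Jensen's inequality.

(ii) Let the $W_i$ be independent with law $\bar p$. Suppose that $|\psi|\le1$ and $E(\psi\mid W_i)=\lambda s_ih(W_i)$ for every $i$, where $\lambda\ge1$. Then the pair is $N$-balanced, since
$$E\left|\frac1n\sum_is_ig(W_i)\right|\ge\left|E\left\{\frac\psi n\sum_is_ig(W_i)\right\}\right|=\lambda|pg-qg|.$$

*Part (a).* Let $\zeta=(\Gamma-1)/(\Gamma+1)$, and consider the laws on $\{-1,1\}$ with means $\pm\zeta$. Every function on this space is affine, so (2) reduces to $2\zeta\le2\omega_N$. This proves necessity. Any pair with $|h|\le\zeta$ is the image of this binary pair under the kernel $z\mapsto(1+zh/\zeta)\bar p$. Sufficiency follows from (i).

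*Part (b).* We may assume $\beta>0$. Here $\bar p$ is standard normal and $h(u)=2\Phi(\beta u)-1$. For $g(u)=u$, inequality (2) reads
$$2(2/\pi)^{1/2}\rho\le2(2/\pi)^{1/2}N^{-1/2},$$
which proves necessity. If $N\rho^2\le1$, then $\beta^{-2}\ge N-1$. Let $W_0$ be an independent centered normal variable with variance $\beta^{-2}-(N-1)$. Apply (ii) with $\psi=\operatorname{sign}(W_0+\sum_is_iW_i)$ and $\lambda=1$.

*Part (c).* Taking $g=h$ in (2) and using the Cauchy–Schwarz inequality gives $2\eta\le(2\eta/n)^{1/2}$, so $N\eta\le1$.

For the converse, the likelihood ratio bound gives $|h|\le2/3$. We use a complex product in the manner of Salem and Zygmund (1947):
$$\psi=\operatorname{Im}\prod_{j=1}^N\left[\left\{1-\tfrac94h(W_j)^2\right\}^{1/2}+\tfrac32\sqrt{-1}\,s_jh(W_j)\right].$$
Each factor has modulus one, and $\bar ph=0$. Thus (ii) applies with
$$\lambda=\tfrac32\left\{\bar p\,(1-\tfrac94h^2)^{1/2}\right\}^{N-1}\ge\tfrac32(1-\tfrac94\eta)^{N-1}\ge\tfrac32\{1-\tfrac94(N-1)\eta\}\ge1.$$

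*Part (d).* After an affine transformation, the two laws are normal with unit variance and means $\pm\theta/2$, where $\theta=|\gamma|\sigma$. Put $c_0=4\phi(0)=(8/\pi)^{1/2}$. The pooled law is that of a standard normal variable plus $\theta/2$ times an independent fair sign. Taking $g(u)=u$ in (2) therefore gives $\theta\le(c_0+\theta)N^{-1/2}$. This is the required upper bound on $N$.

For the lower bound, let $(p,q)$ now be the probit pair with $\beta=(N-1)^{-1/2}$. It is $N$-balanced by part (b). Blackwell's (1953) theorem states that one pair of laws is a Markov image of another if the latter has at least as much optimal testing power at every level. The probit likelihood ratio is increasing. By (i), the normal pair is therefore $N$-balanced whenever $\theta\le\inf_z\theta_z$, where
$$\theta_z=\Phi^{-1}\{p(U>z)\}-\Phi^{-1}\{q(U>z)\}.$$
Since $\theta_{-z}=\theta_z$, it remains to show that $\theta_z\ge\{1-o(1)\}c_0\beta$ uniformly over $z\ge0$ as $\beta\to0$.

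Suppose first that $z\le\beta^{-1/2}$. The two tail probabilities are $\Phi(-z)\pm D$, where $D=\int_z^\infty h\phi$. The derivative of $\Phi^{-1}$ is convex, and $h(u)\ge2\phi(0)(\beta u-\beta^3u^3/6)$ for $u\ge0$. Hence
$$\theta_z\ge\frac{2D}{\phi(z)}\ge c_0\beta\left\{1-\frac{\beta^2(z^2+2)}6\right\}=\{1-o(1)\}c_0\beta.$$

Now suppose that $z>\beta^{-1/2}$. Comparing the bivariate normal probabilities of a square and its inscribed disc gives $4\Phi(u)\Phi(-u)\le e^{-u^2/2}$. The derivative of $\log\{\Phi(u)/\Phi(-u)\}$ is therefore at least $c_0$, and
$$\log\frac{p(U>z)}{q(U>z)}\ge\log\frac{\Phi(\beta z)}{\Phi(-\beta z)}\ge c_0\beta z.$$

Write $p(U>z)=\Phi(-v)$, so that $v\le z$ and $q(U>z)=\Phi(-v-\theta_z)$. The normal hazard function is increasing and is at most $u+1$ at $u\ge0$. The same logarithm is thus at most $\theta_z(z+\theta_z+1)$. Either $\theta_z\ge1$, or $\theta_z\ge c_0\beta z/(z+2)$. Both cases give the required bound. ∎
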